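\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LE}[THM]{Lemma}
\newtheorem{CO}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{EX}[THM]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pmax}{\phi_{\max}}

\begin{document}
\title{Optimal iteration bounds for de-risking by cutting planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bienstock and Sisson proved that their softmax cutting-plane method for reducing
risk either terminates or eventually meets a risk target. We show that it always
terminates, and we determine its exact worst-case number of iterations, which is
exponential in the number of risk features. We then change the separation step
so that the number of iterations is within two logarithmic factors of the least
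number of single-feature cuts that solve the instance. No convexity is assumed.
A matching lower bound holds for all rules that choose cuts from past master
solutions, and deterministic rules are exponentially slower.
\end{abstract}

\section{Introduction}
Let $\min\{c(x): x\in P\}$ be an arbitrary optimization problem. Suppose that
the exposure of a solution to risk is measured by an \emph{impact} function
\[
\Phi(x)\ \doteq\ \sup_{z\in\cZ}\,\max_{i\in I}\ \phi_i(x|z),
\]
where $\cZ$ is a set of scenarios and the $n=|I|$ \emph{features} $\phi_i$ are
nonnegative. Bienstock and Sisson \cite{BS} reduce the impact of a nominal
optimum $x^0$ by applying a cutting-plane method to
\begin{equation}\label{eq:weighted}
\min\ c(x)+\Theta\,\Phi(x),\quad\text{s.t. } x\in P,
\end{equation}
with $\Theta>0$. Their main result \cite[Theorem 2.8]{BS} assumes that $\cZ$ is
compact and that the features are continuous in $z$, uniformly in $x$. It states
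that, for $0<\lambda<1$, the method either stops or reaches an iterate of
estimated impact at most $\lambda\Phi(x^0)$. It gives no iteration bound. Under
the same assumptions, we determine
\begin{itemize}
\item[(a)] how many iterations that method needs, and
\item[(b)] how many are needed under the best rule for choosing cuts.
\end{itemize}

\subsection{Motivation}
Each iteration solves a \emph{master problem} at least as large as the nominal
one, so the number of iterations is a natural measure of effort. Features and
scenarios can be very numerous. A top-$K$ concentration measure has one feature
per $K$-tuple, and the number $m$ of cells needed to discretize $\cZ$ is
typically exponential in its dimension. Yet a few cuts often suffice. One would
like a method that is fast whenever this is so.

\subsubsection{Discussion of two insufficient remedies}
\noindent{\bf 1. Greedy cuts.} Cutting with the single worst feature takes at
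most $nm$ iterations. This is no better than listing all features and cells.

\smallskip
\noindent{\bf 2. Better averaging.} One may hope that well-chosen averages of
features do much better. Theorem \ref{thm:det} rules this out for deterministic
choices. They need $\Omega(n)$ cuts on some instances that two cuts would solve.

\subsubsection{Our approach}
We select violated cuts at random, favoring those that many earlier iterates
also violated. Each selection is one maximization problem over features and
scenarios.

Let $N=nm$. Let $k^*$ be the least number of single-feature cuts that solve the
discretized problem exactly, and let $\kappa$ be its fractional counterpart. We
have $\kappa\le k^*$ when the master breaks ties consistently. Finally, let $M$
bound the number of violation patterns of master solutions. These quantities are
defined in Section \ref{sec:prelim}. Our results are as follows.
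\begin{itemize}
\item[(i)] With its parameters chosen as in \cite{BS}, the original method stops
after adding at most $(2^n-1)m$ cuts, and this number is attained
(Theorems \ref{thm:soft} and \ref{thm:exact}).
\item[(ii)] With $b$ cuts per iteration, the new method stops with high
probability after
\[
O\!\left(\kappa+\frac{\kappa\,\ln N}{\ln(1+b/\ln M)}\right)
\]
iterations (Theorem \ref{thm:main}). For $b=1$ this is
$O(\kappa\ln N\ln M)$. It becomes $O(k^*(d+\ln N)\ln N)$ for any problem in $d$
binary variables, and $O(d^2\ln^2N)$ for any convex problem in $d$ variables.
\item[(iii)] The bound in (ii) is optimal up to a constant factor, jointly in
$\kappa,N,M,b$, once $N$ and $M$ exceed mild thresholds. This holds even against
randomized rules that use arbitrary averages of features
(Theorem \ref{thm:rand}).
\end{itemize}
These bounds count subproblems, not running time. The new separation problem can
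be harder than the one in \cite{BS}, and we report no computational experiments.

The formal setup is the following. For $a=(i,z)$ write
$\phi_a(x)=\phi_i(x|z)$. A \emph{cut} is an inequality
$u\ge\sum_a\pi_a\phi_a(x)$, where $\pi$ is a finitely supported probability
vector on $I\times\cZ$. It is \emph{pure} if $\pi$ is a point mass. The master
problem for a finite set $K$ of cuts is
\[
L(K)\ \doteq\ \min\{\,c(x)+\Theta u:\ x\in P,\ u\ge0,\ (x,u)\text{ satisfies }K\,\}.
\]
It is a relaxation of \eqref{eq:weighted}. As in \cite{BS}, where $u$ is called
$\Phi_L$, we assume that the minimum is attained. A problem without uncertainty
has $|\cZ|=1$.

An \emph{$\epsilon$-cell} is a subset of $\cZ$ on which
$|\phi_i(x|z)-\phi_i(x|z')|\le\epsilon$ for all $i\in I$ and $x\in P$. We assume
that, for every $\epsilon>0$, $\cZ$ has a finite partition into
$\epsilon$-cells. This follows from the hypotheses of \cite{BS}. We fix a
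partition into $m$ cells for $\epsilon=\Delta/4$, where $\Delta$ is the absolute
stopping tolerance.

Section \ref{sec:review} reviews related work. Section \ref{sec:alg} states and
analyzes both algorithms, and Section \ref{sec:lower} proves the lower bounds.

\subsection{Review of prior work}\label{sec:review}
Convergence proofs by compactness go back to Kelley \cite{Kelley} and
Blankenship and Falk \cite{BF76}. Mutapcic and Boyd \cite{MB} give a
quantitative version for robust optimization, with a bound exponential in the
dimension of $x$. Theorem \ref{thm:soft} refines the pigeonhole argument of
\cite{BS}, which belongs to this tradition.

Under convexity, online learning gives bounds polynomial in the inverse
tolerance \cite{BHKM}. For nonconvex problems this approach yields a
distribution over solutions \cite{CJS}. Xu and Jiang \cite{XJ} recently sampled
scenarios from a softmax distribution by a Markov chain. They obtain polynomial
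convergence for convex problems and an optimality certificate for mixed-integer
ones. The problem of finding a best small set of scenarios is studied by Goerigk
and Kurtz \cite{GK}.

The closest antecedents of Theorem \ref{thm:main} are reweighting methods.
Clarkson \cite{Clarkson} solves a linear program with $d$ variables and $N$
constraints in $O(d\ln N)$ rounds, sampling $O(d^2)$ constraints per round. The
method extends to problems all of whose subproblems have small bases, and
\cite{AKZ} trades rounds against sample size. Br\"onnimann and Goodrich
\cite{BG} adapt it to hitting sets. Elbassioni \cite{Elb} treats infinite ground
sets with a maximization oracle and hits all but a small fraction of the sets.

Our weight update and the product of two logarithms come from online set cover
\cite{AAABN,BN}. Sampling by perturbed maximization is from \cite{PY}, and
hashing is combined with optimization in \cite{EGSS}. Lemma \ref{le:hash} is a
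weighted form of an estimate for pairwise independent families in \cite{BCFM}.
We combine these ideas into a separation step that never lists the cuts, sums
their weights, or guesses $k^*$.

Levin \cite{Levin} recently proved a lower bound for randomized online set cover
that is tight up to doubly logarithmic factors; see also \cite{DN}. In our terms,
such bounds concern pure cuts and an adversary who dictates the iterates. Here
the iterates are optima of a fixed instance, one averaged cut can do the work of
many pure cuts, and we count rounds. We use the hidden-path construction that is
standard in online covering, and we handle averaged cuts by the rounding method
of Beck and Fiala \cite{BeckFiala}.

\section{Algorithms}\label{sec:alg}
Algorithm \ref{alg:soft} is the method of \cite{BS}, without an iteration limit.

\begin{algorithm}[ht]
\caption{SOFTMAX-ADVERSARIAL \cite{BS}}\label{alg:soft}
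{\bf Inputs:} $\Theta,\alpha,\Delta,\Delta'>0$ and $0<\delta<1$.
Start with no cuts. For $t=0,1,\dots$:
\begin{algorithmic}[1]
\State Solve the master, obtaining $(x^t,u^t)$ of value $L^t$.
\State {\bf Boosting.} Find $z^t\in\cZ$ maximizing
$\ln\sum_ie^{\alpha\phi_i(x^t|z)}$ to within $\Delta'$. Put
$\pmax^t=\max_i\phi_i(x^t|z^t)$.
\State If $\pmax^t-u^t\le\max\{\Delta,\delta\pmax^t\}$, {\bf stop}.
\State {\bf Separation.} Add the cut $u\ge\sum_i\pi_i^t\phi_i(x|z^t)$, where
$\pi^t_i\propto e^{\alpha\phi_i(x^t|z^t)}$.
\end{algorithmic}
\end{algorithm}

To state the second algorithm, let $\hat\cZ$ contain one scenario from each of
the $m$ cells. Put $A=I\times\hat\cZ$, so that $|A|=N$. We identify elements of
$A$ with pure cuts and fix any injective encoding $e:A\to\{0,1\}^\ell$. The set
of these cuts violated by a pair $(x,u)$ is
\[
V(x,u)\ \doteq\ \{a\in A:\ \phi_a(x)>u\}.
\]

\begin{algorithm}[ht]
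\caption{COUNT-AND-PERTURB}\label{alg:new}
{\bf Further inputs:} integers $b\ge1$ and $M\ge2$, and $0<\beta<1$.
Put $H=1+4\ln(M/\beta)$ and fix a prime $p\ge2NH$. For $t=0,1,\dots$:
\begin{algorithmic}[1]
\State Perform lines 1--3 of Algorithm \ref{alg:soft}.
\State Write $V^t=V(x^t,u^t)$ and $h^t(a)=|\{s<t:\ \phi_a(x^s)>u^s\}|$.
\State {\bf Separation.} Do the following $b$ times, independently. Draw
$\zeta\in\{0,\dots,p-1\}^{\ell+1}$ uniformly, put
\[
U(a)=1+\Big(\big(\zeta_0+\textstyle\sum_{j=1}^\ell\zeta_je_j(a)\big)\bmod p\Big),
\]
and add a pure cut $a\in V^t$ maximizing $\ h^t(a)\ln(1+b/H)-\ln U(a)$.
\end{algorithmic}
\end{algorithm}

\subsection{Preliminary discussion}\label{sec:prelim}
Throughout, $T$ is the number of iterations that do not stop. Thus $T+1$ master
problems are solved.

The two algorithms offer the same guarantee when they stop. The boosting step
gives $\alpha\Phi(x^t)\le\alpha\pmax^t+\ln n+\Delta'$. Hence
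\[
c(x^T)+\Theta\Phi(x^T)\ \le\ L^T+\Theta\Big(\max\{\Delta,\delta\pmax^T\}
+\frac{\ln n+\Delta'}{\alpha}\Big),
\]
where $L^T$ is a lower bound for \eqref{eq:weighted}. The de-risking conclusions
of \cite[Lemma 2.10]{BS} apply to both.

Algorithm \ref{alg:new} stores only its past iterates and cuts. In its
separation problem, $h^t$ is a sum of $t$ indicators, and $U\in[1,p]$ is
described by one linear equation with one additional integer variable.

Call $(x,u)$ \emph{unresolved} if $\Phi(x)>u+\Delta$ and the master solver can
return $(x,u)$ for some $K\subseteq A$. Every nonstopping iterate of
Algorithm \ref{alg:new} is unresolved. Let $\cV$ be the family of the sets
$V(x,u)$ of unresolved pairs. These sets are nonempty, because
$\Phi\le\max_{a\in A}\phi_a+\Delta/4$. Define
\[
\kappa\ \doteq\ \min\Big\{\sum_{a\in A}y_a:\ y\ge0,\
\sum_{a\in V}y_a\ge1\ \text{ for all }V\in\cV\Big\}.
\]
Call $K\subseteq A$ \emph{exact} if its master returns a pair that violates no
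cut in $A$, and let $k^*$ be the least size of an exact set. The solver is
\emph{consistent} if it always returns the first optimal $x$ in a fixed linear
order on $P$. Examples are lexicographic tie-breaking and masters with unique
optima.

\begin{LE}\label{le:kappa}
If the solver is consistent, then $\kappa\le k^*$.
\end{LE}
\begin{proof}
Let $K$ be exact, with solution $(\bar x,\bar u)$. We show that $K$ meets every
member of $\cV$. Suppose an unresolved pair $(x,u)$, returned for
$K'\subseteq A$, satisfies $K$. Both pairs are feasible for both masters, so both
are optimal for both. Consistency gives $x=\bar x$, and then $u=\bar u$. Thus
$V(x,u)=\emptyset$, a contradiction.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:soft}}
Let $\omega\ge0$ solve $\omega e^{\omega+1}=n-1$. For $n\ge2$ we have
$\omega<\ln n$.

\begin{LE}\label{le:omega}
At any iteration, $\sum_i\pi^t_i\phi_i(x^t|z^t)\ge\pmax^t-\omega/\alpha$.
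\end{LE}
\begin{proof}
Put $v_i=\alpha(\pmax^t-\phi_i(x^t|z^t))$. Some $v_i$ is zero, and
$e^{-v}(v-\omega)\le e^{-\omega-1}$ for all $v$. Therefore
$\sum_ie^{-v_i}(v_i-\omega)\le-\omega+(n-1)e^{-\omega-1}=0$, which says that
$\sum_i\pi_i^tv_i\le\omega$.
\end{proof}

\begin{THM}\label{thm:soft}
{\rm(i)} If $\alpha\Delta>\omega$, then Algorithm \ref{alg:soft} stops.

{\rm(ii)} If $(n-1)e^{-\alpha\Delta/4}\le\delta/2$, then $T\le(2^n-1)m$.
\end{THM}
\begin{proof}
(i) Put $\sigma=1-\omega/(\alpha\Delta)\in(0,1]$. An infinite run contains
$s<t$ such that $z^s,z^t$ lie in one $(\sigma\Delta/2)$-cell and
$\|\pi^s-\pi^t\|_1\le\sigma\delta/2$. By the cut of iteration $s$ and
Lemma \ref{le:omega},
\[
u^t\ \ge\ \sum_i\pi_i^s\phi_i(x^t|z^t)-\frac{\sigma\Delta}2
\ \ge\ \pmax^t-(1-\sigma)\Delta-\frac{\sigma\delta\pmax^t}2-\frac{\sigma\Delta}2.
\]
The amount subtracted is a convex combination of $\Delta$ and $\delta\pmax^t$.
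So iteration $t$ stops.

(ii) The set $S^t=\{i:\phi_i(x^t|z^t)\ge\pmax^t-\Delta/4\}$ is nonempty, and
$\pi^t(I\setminus S^t)\le(n-1)e^{-\alpha\Delta/4}\le\delta/2$. If
$T>(2^n-1)m$, there are $s<t<T$ with $S^s=S^t$ and with $z^s,z^t$ in the same
cell. Since the features are nonnegative and $\pmax^t>\Delta$,
\[
u^t\ \ge\ \Big(1-\frac\delta2\Big)\Big(\pmax^t-\frac\Delta4\Big)-\frac\Delta4
\ \ge\ \pmax^t-\frac{\delta\pmax^t+\Delta}2 .
\]
So iteration $t$ stops, a contradiction.
\end{proof}

\noindent{\bf Remark.} Let $n\ge2$. The standing assumption in \cite{BS} gives
$\alpha\Delta\ge\ln n$, so (i) applies. The proof of their Theorem 2.8 takes
$\alpha\Delta\ge6\ln(n)/\delta$. This is at least $4\ln(2(n-1)/\delta)$, because
$2(n-1)\le n^{3/2}$ and $\ln(1/\delta)\le1/\delta-1$. So (ii) applies as well.
Thus the second alternative in that theorem and the hypothesis $\min\Phi>0$ in
their Corollary 2.9 can both be removed.

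The threshold in (i) is sharp. Take a single point with
$\phi_1=(\omega+1)/\alpha$ and all other features zero. Then $u^t=1/\alpha$ for
all $t\ge1$, and the algorithm never stops if $\alpha\Delta<\omega$ and
$\delta<\omega/(\omega+1)$.

\subsection{Analysis of Algorithm \ref{alg:new}}
We will show that no cut in $A$ is violated often, whether or not it is ever
added. For the analysis only, define
\[
w^t(a)=\frac1N\Big(1+\frac bH\Big)^{h^t(a)},\qquad w^t(S)=\sum_{a\in S}w^t(a).
\]
Each draw maximizes $w^t(a)/U(a)$ over $V^t$.

\begin{LE}\label{le:hash}
Condition on the history before the draws of a nonstopping iteration $t$, and
suppose $w^t(V^t)\le H$. Then each draw selects any given $a\in V^t$ with
probability at least $w^t(a)/(4H)$.
\end{LE}
\begin{proof}
For $a'\ne a$, the vectors $(1,e(a))$ and $(1,e(a'))$ are linearly independent
modulo $p$. So $U(a)$ and $U(a')$ are independent and uniform on
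$\{1,\dots,p\}$. Put $v=p\,w^t(a)/H$. Since $1/N\le w^t(a)\le H$, we have
$2\le v\le p$.

Given $U(a)=j$, a competitor $a'$ ties or beats $a$ only if
$U(a')\le j\,w^t(a')/w^t(a)$. This has probability at most
$j\,w^t(a')/(p\,w^t(a))$. These bounds sum to at most $j/v$ over $a'\in V^t$.
With $k=\lfloor v\rfloor$, the probability that $a$ is the unique maximizer is
therefore at least
\[
\frac1p\sum_{j=1}^k\Big(1-\frac jv\Big)
=\frac1p\Big(k-\frac{k(k+1)}{2v}\Big)\ \ge\ \frac{v-1}{2p}\ \ge\ \frac v{4p}.
\]
The first inequality is equivalent to $(v-k)(v-k-1)\le0$.
\end{proof}

\begin{LE}\label{le:light}
If $|\cV|\le M$, then with probability at least $1-\beta$ we have
$w^t(V^t)\le H$ for all $t<T$.
\end{LE}
\begin{proof}
Each nonstopping iteration adds a new element of $A$, so $T\le N$. Let $\tau$ be
the first iteration that stops or has $w^\tau(V^\tau)>H$. For a fixed
$S\in\cV$, put
\[
X^t_S=\mathbf 1\{\text{no cut in $S$ is added before iteration }t\}\cdot
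\exp\Big(\frac{w^t(S)-w^0(S)}4\Big).
\]
Condition on the history before the draws of an iteration $t<\tau$. This
determines $w^{t+1}$, and $w^{t+1}(S)-w^t(S)=(b/H)\,w^t(S\cap V^t)$. By
Lemma \ref{le:hash}, all $b$ draws miss $S$ with probability at most
\[
\Big(1-\frac{w^t(S\cap V^t)}{4H}\Big)^b\ \le\
\exp\Big(-\frac{w^{t+1}(S)-w^t(S)}4\Big).
\]
Hence $X_S^{\min\{t,\tau\}}$ is a supermartingale, and $\mathbb EX_S^\tau\le1$.

Suppose $\tau<T$. Then $S=V^\tau$ belongs to $\cV$. It contains no earlier cut,
since $(x^\tau,u^\tau)$ is feasible for the master. As $w^0(S)\le1$, we get
$X_S^\tau>e^{(H-1)/4}=M/\beta$. By Markov's inequality and a union bound over
$\cV$, this has probability at most $\beta$.
\end{proof}

\begin{THM}\label{thm:main}
Algorithm \ref{alg:new} always stops, with $T\le N$. Suppose $|\cV|\le M$ and put
\[
Q\ \doteq\ 1+\frac{\ln(NH)}{\ln(1+b/H)}.
\]
With probability at least $1-\beta$, every cut in $A$ is violated by at most $Q$
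of the iterates $(x^t,u^t)$, $t<T$, and
\[
T\ \le\ \kappa\,Q.
\]
If the solver is consistent, then also $T\le k^*Q$.
\end{THM}
\begin{proof}
We saw above that $T\le N$. Assume the event of Lemma \ref{le:light}. If $t<T$
is the last iteration with $a\in V^t$, then $w^t(a)\le H$, so
$h^T(a)=h^t(a)+1\le Q$. For $y$ attaining $\kappa$,
\[
T\ \le\ \sum_{t<T}\sum_{a\in V^t}y_a\ =\ \sum_{a\in A}y_a\,h^T(a)\ \le\ \kappa Q.
\]
The last claim follows from Lemma \ref{le:kappa}.
\end{proof}

We may always take $M\le2^N$. For fixed $\beta$ and $N\ge2$ we then have
$\ln(NH)=O(\ln N)$, which gives the bound stated in the introduction.

In de-risking one often ends a run as soon as $L^t$ is large enough to prove
that a target is unattainable. Algorithm \ref{alg:new} competes with every such
proof, including those that use averaged cuts.

\begin{CO}\label{co:anytime}
On the event of Theorem \ref{thm:main}, the following hold for all $t<T$, all
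$k$, and all sets $K$ of $k$ cuts.
\begin{itemize}
\item[\rm(i)] If the cuts in $K$ are pure and $t\ge kQ$, then
$L^t\ge L(K)-\Theta\Delta/4$.
\item[\rm(ii)] If all features are at most $B$, then
$L^t\ge L(K)-\Theta\Delta/4-\Theta kBQ/(t+1)$.
\end{itemize}
The term $\Theta\Delta/4$ can be omitted if the cuts are supported on $A$.
\end{CO}
\begin{proof}
Replace each scenario in $K$ by its representative in $\hat\cZ$. This changes
each right-hand side by at most $\Delta/4$. In case (i), some iterate $s\le t$
violates none of the new cuts; put $\epsilon=0$. In case (ii), iterate $s$
violates a new cut $\pi$ by at most $B\pi(V^s)$, and
$\sum_{s\le t}\pi(V^s)\le Q$. So some $s\le t$ violates every new cut by at most
$\epsilon=kBQ/(t+1)$. In both cases $(x^s,u^s+\epsilon+\Delta/4)$ satisfies $K$,
and $L^s\le L^t$.
\end{proof}

\subsubsection{Choosing $M$}
The algorithm does not need to know $\kappa$ or $k^*$. A valid $M$ can usually
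be read off the formulation.

\begin{LE}\label{le:M}
{\rm(i)} If $P$ is finite, then $|\cV|\le N|P|$.

{\rm(ii)} If the $\phi_a$ are polynomials of degree at most $D$ in $d$
variables, with $D,d\ge1$, then $|\cV|\le(50DN)^{d+1}$, for any $P$ and $c$.

{\rm(iii)} Let $P\subseteq\{0,1\}^q\times\R^d$ be compact. Suppose each slice
obtained by fixing the binary variables is convex, with $c$ and the $\phi_a$
continuous and convex on it. If ties are broken lexicographically, then
$|\cV|\le2^q(N+1)^{d+1}$ and $k^*\le2^q(d+1)$.
\end{LE}
\begin{proof}
(i) For fixed $x$, the nonempty sets $V(x,u)$ form a chain.

(ii) The signs of the $N$ polynomials $\phi_a(x)-u$ determine $V(x,u)$. For
$N\ge v\ge2$, any $N$ polynomials of degree at most $D$ in $v$ variables have at
most $(50DN/v)^v$ sign patterns \cite[Theorem 6.2.1]{Mat}. Take $v=d+1$. If
$N<d+1$, use $|\cV|\le2^N$.

(iii) This is the usual basis argument. Fix a nonempty slice, and order its
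pairs $(x,u)$, $u\ge0$, first by $c(x)+\Theta u$ and then lexicographically by
$x$. Let $\xi(K)$ be the first pair satisfying $K\subseteq A$. The pairs
preceding $\xi(K)$ form a convex set $C\subseteq\R^{d+1}$, which misses the
intersection of the epigraphs of the $\phi_a$, $a\in K$. By Helly's theorem, at
most $d+2$ of these sets already have empty intersection. One of them is $C$,
since all the epigraphs contain $\xi(K)$. Thus $\xi(K)=\xi(K')$ for some
$K'\subseteq K$ with $|K'|\le d+1$.

It follows that at most $2^q(N+1)^{d+1}$ pairs can be returned. For $K=A$, the
union of the sets $K'$ over all slices is exact.
\end{proof}

\begin{CO}\label{co:poly}
Let $b=1$ and $N\ge2$, fix $\beta$, and let the solver be consistent. With $M$
chosen by Lemma \ref{le:M}, the following hold with probability at least
$1-\beta$.
\[
\begin{array}{l|l}
\text{problem class}&T\\ \hline
P\subseteq\{0,1\}^d,\text{ arbitrary cost and features}&O(k^*(d+\ln N)\ln N)\\
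\text{polynomial features, arbitrary $P$ and cost}&O(k^*d\ln(DN)\ln N)\\
\text{convex, as in Lemma \ref{le:M}(iii) with }q=0&O(d^2\ln^2N)
\end{array}
\]
\end{CO}

If $\cZ$ lies in a cube of side $R$ in $\R^s$ and the features are $G$-Lipschitz
in $z$ for the maximum norm, we can take
$\ln N\le\ln n+s\ln\lceil4GR/\Delta\rceil$. All three bounds are then polynomial
in $k^*$, $d$, $s$, $\ln n$ and $\ln(1/\Delta)$.

\subsubsection{Modifications to the algorithm}
\noindent{\bf Extra cuts and inexact masters.} The proof that $T\le\kappa Q$
uses only two facts about the iterates: they satisfy the cuts already drawn, and
$V^t\in\cV$. One may therefore keep the softmax cuts, or solve the masters
inexactly, after enlarging $\cV$ to cover the pairs that can then occur. Parts
(i) and (ii) of Lemma \ref{le:M} remain valid.

\smallskip
\noindent{\bf Lipschitz features.} Let $P$ lie in a cube of side $R$ in $\R^d$,
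with features $G$-Lipschitz in $x$ for the maximum norm. Use the sets
$V(x,u+\Delta/4)$, which are still nonempty, in place of $V(x,u)$ when defining
$V^t$, $h^t$ and $\kappa$. Split $P$ into at most $\lceil8GR/\Delta\rceil^d$
parts on which each feature varies by at most $\Delta/8$. If $\hat x$ represents
the part containing $x$, then
\[
V(x,u+\Delta/4)\ \subseteq\ V(\hat x,u+\Delta/8)\ \subseteq\ V(x,u).
\]
The union bound in Lemma \ref{le:light} can thus be taken over the middle sets.
So $T\le\kappa Q$ with probability at least $1-\beta$, for
$M=N\lceil8GR/\Delta\rceil^d$.

\section{Lower bounds}\label{sec:lower}
All our bounds use one construction, which forces the master to work through a
list of stages. The instances are finite and their data span a wide numerical
range. The bounds on $T$ in Theorems \ref{thm:soft} and \ref{thm:main} do not
depend on that range.

Let $\cZ=\hat\cZ$ be finite, $\delta\le\gamma\le1/2$ and $B\ge\Delta/\gamma$.
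Let $\cS_1,\dots,\cS_J$ be families of nonempty subsets of $A$, and put
$B_j=\gamma^{\,j-J}B$. The \emph{staircase instance} has a point $o$ with zero
cost and zero features. For each $j$ and $S\in\cS_j$ it also has a point
$(j,S)$, said to be of \emph{stage} $j$, with
\[
c=-(1-\gamma)\Theta B_j,\qquad \phi_a=B_j\,\mathbf 1\{a\in S\}.
\]
(Adding a constant makes all costs positive.) We identify points with their
vectors of cost and features, and break ties lexicographically. Under a set $K$
of cuts, the master value of $(j,S)$ is
\begin{equation}\label{eq:value}
\Theta B_j\Big(\max_{\pi\in K}\pi(S)-1+\gamma\Big),
\end{equation}
where an empty maximum is zero. Call stage $j$ \emph{open} if some $S\in\cS_j$
has $\pi(S)\le1-2\gamma$ for all $\pi\in K$.

\begin{LE}\label{le:stair}
We have $\cV\subseteq\bigcup_j\cS_j$. If stage $j$ is open, the master returns a
point of stage at most $j$. The returned pair $(x,u)$ then depends only on $K$
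and $\cS_1,\dots,\cS_j$, and $\Phi(x)-u>\max\{\Delta,\delta\Phi(x)\}$.
\end{LE}
\begin{proof}
If $(i,S)$ is returned, comparison with $o$ gives $0\le u\le(1-\gamma)B_i$. So
its set of violated cuts is $S$.

An open stage $j$ contains a point of value at most $-\gamma\Theta B_j$. The
point $o$ and all points of later stages have larger value, since
$B_{j+1}=\gamma B_j$. So the returned point $(i,S)$ is the best one in stages
$1,\dots,j$. Its value is negative, whence
$B_i-u>\gamma B_i\ge\max\{\Delta,\delta B_i\}$.
\end{proof}

\subsection{Softmax cuts}
\begin{THM}\label{thm:exact}
For all $n,m$ and all parameters with $\delta\le1/(2n)$, there is an instance
with $|I|=n$ and $|\cZ|=m$ on which Algorithm \ref{alg:soft} has $T=(2^n-1)m$.
\end{THM}
\begin{proof}
Put $\gamma=1/(2n)$ and $J=(2^n-1)m$. Take $B\ge\Delta/\gamma$ with
$\alpha B>\Delta'+\ln(n/\gamma)$. List the sets $I'\times\{z\}$, for
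$\emptyset\ne I'\subseteq I$ and $z\in\cZ$, as $S_1,\dots,S_J$ in order of
nonincreasing size. Let $\cS_j=\{S_j\}$.

At the point of stage $i$, the boosting objective is at least $\alpha B_i$ for
the scenario of $S_i$ and equals $\ln n$ for all others. So boosting selects that
scenario. The resulting cut gives weight at least $1/n$ to each element of
$S_i$, and total weight at least $1-ne^{-\alpha B}>1-\gamma$ to $S_i$.

Suppose the points returned so far are those of stages $1,\dots,j-1$. By
\eqref{eq:value}, they now have positive value. No $S_i$ with $i<j$ is contained
in $S_j$, so every current cut has $\pi(S_j)\le1-1/n=1-2\gamma$. By
Lemma \ref{le:stair}, the next iteration returns the point of stage $j$ and does
not stop. After $J$ such iterations, $o$ is returned and the algorithm stops.
\end{proof}

\begin{EX}
Add a scenario $z^*$ in which all features equal $(1-\gamma/2)B_j$ at stage $j$
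and vanish at $o$. If $\alpha\gamma B/2>\Delta'+\ln n$, boosting never selects
$z^*$ before the last iteration. So Algorithm \ref{alg:soft} still adds
$(2^n-1)m$ cuts. But one pure cut in scenario $z^*$ is exact. By
Theorem \ref{thm:main} and Lemma \ref{le:M}(i), Algorithm \ref{alg:new} with
$b=1$ and fixed $\beta$ adds $O((n+\ln m)\ln(2nm))$ cuts with probability at
least $1-\beta$.
\end{EX}

\subsection{Deterministic rules}
From now on $|\cZ|=1$, so that $N=n$ and $\pmax^t=\Phi(x^t)$. We take
$\delta\le\gamma=1/8$, so the threshold for an open stage is $3/4$.

A \emph{rule of width $b$} is any replacement for the separation step that adds
at most $b$ cuts per iteration, pure or not. It sees all past master solutions
with their costs and features, and it may use unlimited computation. It has no
other access to $P$. Both algorithms above are such rules.

\begin{LE}\label{le:balance}
Let $\pi^1,\dots,\pi^t$ be nonnegative vectors, each of total mass at most one,
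on a finite set $G\times\{\pm1\}$. Call $g\in G$ \emph{light} if
$\sum_s(\pi^s(g,1)+\pi^s(g,-1))\le1/4$. There is a set $Y$, consisting of one
element $(g,\sigma_g)$ for each light $g$, with $\pi^s(Y)\le3/4$ for all $s$.
\end{LE}
\begin{proof}
We follow \cite{BeckFiala}. For light $g$, put
$E_{sg}=\pi^s(g,1)-\pi^s(g,-1)$. Each column of $E$ has $\ell_1$-norm at most
$1/4$. Start from $\sigma=0$. Call a column free if $|\sigma_g|<1$, and a row
active if its $\ell_1$-norm on the free columns exceeds $1/4$. While free
columns remain, they outnumber the active rows. So we can move the free
coordinates, keeping $(E\sigma)_s$ fixed on active rows, until one more reaches
$\pm1$.

A row has value zero while it is active, and changes by at most $2\cdot\frac14$
afterwards. At the end, $\pi^s(Y)\le\frac12+\frac12(E\sigma)_s\le\frac34$.
\end{proof}

\begin{THM}\label{thm:det}
Let $n$ be even and $\delta\le1/8$. For every deterministic rule of width $b$
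there is an instance with $n$ features, $k^*\le2$ and $|\cV|\le n$ on which
$T>n/(8b)$.
\end{THM}
\begin{proof}
Let $I=\{1,\dots,n/2\}\times\{\pm1\}$ and $J=\lfloor n/(8b)\rfloor+1$. We choose
$\cS_j=\{Y_j\}$, for $j=1,\dots,J$ in turn, so that stage $j$ is open at
iteration $j-1$.

Given $Y_1,\dots,Y_{j-1}$, Lemma \ref{le:stair} shows that iterations
$0,\dots,j-2$ do not stop and do not depend on the later sets. So the cuts
present at iteration $j-1$ are determined. There are at most $n/8$ of them, and
hence one of the $n/2$ pairs is light. Take the nonempty set $Y_j$ from
Lemma \ref{le:balance}. This gives $T\ge J$ and $|\cV|\le J\le n$.

A pair that is light at the last step was light at every step, so it meets every
$Y_j$. By \eqref{eq:value}, its two pure cuts give positive value to all points
except $o$. They therefore form an exact set.
\end{proof}

On these instances Algorithm \ref{alg:new} needs only $O(\ln^2n)$ cuts.

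\subsection{Randomized rules}
\begin{THM}\label{thm:rand}
There is an absolute constant $c_0>0$ with the following property. Let
$\delta\le1/8$, and let the integers $\bar\kappa\ge4$, $b\ge1$, $M$ and $N$
satisfy
\[
M\ge\max\{2^{32},(\bar\kappa\ln N)^2\},\qquad
N\ge\max\{\bar\kappa\log_2M,\,13b\}^2 .
\]
For every randomized rule of width $b$ there is an instance with $N$ features,
$|\cV|\le M$ and $\kappa\le\bar\kappa$ on which, with probability at least $3/4$,
\[
T\ >\ T^*\ \doteq\ c_0\,\frac{\bar\kappa\,\ln N}{\ln(1+b/\ln M)} .
\]
\end{THM}
In this range $\bar\kappa Q=O(T^*)$ for fixed $\beta$. So Theorem \ref{thm:main}
is optimal up to a constant factor.

\begin{proof}
\emph{The instance.} Put
\[
k=\lfloor\bar\kappa/4\rfloor,\qquad r=\Big\lfloor\frac{\log_2M}{32}\Big\rfloor,
\qquad \Gamma=5+\lceil8b/r\rceil,\qquad
h=\Big\lfloor\frac{\ln N}{2\ln\Gamma}\Big\rfloor .
\]
All are positive, since $\Gamma\le13b\le\sqrt N$. Write $[k]=\{1,\dots,k\}$ and
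$W=[8r]\times\{\pm1\}$. Features are indexed by $[k]\times[\Gamma]^h\times W$.
There are $16rk\Gamma^h\le N$ of them, and we add zero features to reach $N$.

There are $J=kh$ stages $(i,j)\in[k]\times[h]$, in lexicographic order. Each has
an independent uniform digit $g_{ij}\in[\Gamma]$. Let $F_{ij}$ be the set of
words in $[\Gamma]^h$ that begin with $g_{i1},\dots,g_{ij}$, and put
\[
\cS_{ij}=\big\{\,\{i\}\times F_{ij}\times Y:\ Y\subseteq W,\ |Y|=4r\,\big\}.
\]
Then $|\cV|\le kh\,2^{16r}\le\bar\kappa\ln N\cdot\sqrt M\le M$. Call the $16rk$
features $(i,(g_{i1},\dots,g_{ih}),v)$, with $i\in[k]$ and $v\in W$,
\emph{hidden}. Every set in every family contains $4r$ hidden features. Giving
each weight $1/(4r)$ shows that $\kappa\le4k\le\bar\kappa$.

\emph{The frontier.} Fix the random bits of the rule. Say that a cut \emph{hits}
stage $(i,j)$ if it has mass more than $3/4$ on $\{i\}\times F_{ij}\times W$.

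A stage hit by at most $r$ cuts is open. Indeed, restrict those cuts to
$\{i\}\times F_{ij}\times W$ and project them onto $W$. At least $4r$ of the $8r$
pairs are light, so Lemma \ref{le:balance} gives a suitable $Y$ of size $4r$. The
other cuts have mass at most $3/4$ on every set of the stage.

Let the \emph{frontier} $f_t\in[J+1]$ be the position of the first stage hit by
at most $r$ cuts at the start of iteration $t$, with $f_t=J+1$ if there is none.
It is nondecreasing in $t$. If $f_t\le J$, Lemma \ref{le:stair} shows that
iteration $t$ does not stop, and that its solution depends only on the current
cuts and the first $f_t$ digits. By induction on $t$, the event $f_t=f$, and on
that event all cuts added through iteration $t$, are determined by the first $f$
digits. Given these, the remaining digits are independent and uniform.

\emph{Early hits.} Call a hit \emph{early} if the stage lies beyond the frontier
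of the iteration in which the cut is added. A cut can have mass more than $3/4$
on at most one index $i$, and on at most one prefix of each length. For that
index, it hits the $s$-th stage beyond the frontier with conditional probability
at most $\Gamma^{-s}$. So it makes at most $1/(\Gamma-1)$ early hits in
expectation.

Put $\nu=\lceil r/(2b)\rceil$ and $T_0=\lfloor J\nu/2\rfloor$. Let $X$ count the
early hits made in iterations $t<T_0$. Since $b\nu\le r/2+b$ and
$\Gamma-1\ge(8/r)(r/2+b)$,
\[
\mathbb EX\ \le\ \frac{bT_0}{\Gamma-1}\ \le\ \frac{Jr}{16}.
\]
Suppose $T\le T_0$. Then $f_T=J+1$, so every stage receives more than $r$ hits
before the frontier passes it. At least $J/2$ stages are the frontier in fewer
than $\nu$ iterations. Each of them receives at most $b(\nu-1)<r/2$ hits in
those iterations, and hence more than $r/2$ early hits. Thus $X>Jr/4$, which has
probability at most $1/4$.

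Averaging over the random bits, some fixed choice of digits gives $T>kh\nu/2$
with probability at least $3/4$. Finally, $k\ge\bar\kappa/8$,
$h\ge\ln N/(4\ln\Gamma)$, and $r$ is within constant factors of $\ln M$. If
$b\le r$, then $\Gamma\le13$ and $\nu\ge r/(2b)$. If $b>r$, then $\nu=1$ and
$\ln\Gamma=O(\ln(1+b/\ln M))$. In both cases $kh\nu/2\ge T^*$ for a suitable
$c_0$.
\end{proof}

The bound $T\le k^*Q$ is also optimal, up to a factor logarithmic in the bound
itself.

\begin{CO}
Under the hypotheses of Theorem \ref{thm:rand}, there is an instance with $N$
features, $|\cV|\le M$ and $k^*\le\lceil\bar\kappa\ln(4T^*+4)\rceil$ on which
$T>T^*$ with probability at least $1/2$.
\end{CO}
\begin{proof}
In the instance above, form $K$ by drawing $\lceil\bar\kappa\ln(4T^*+4)\rceil$
hidden features independently and uniformly. Delete every point whose set misses
$K$, and keep $o$. By \eqref{eq:value}, $K$ is exact for the new instance.

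A given point is deleted with probability at most $1/(4T^*+4)$. The original run
is independent of $K$. So, with probability at least $3/4$, none of the points it
returns in iterations $0,\dots,\lfloor T^*\rfloor$ is deleted. In that case the
two runs, with the same random bits, agree in those iterations. Hence $T>T^*$
with probability at least $1/2$, and we fix $K$ by averaging.
\end{proof}

\end{document}
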